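# Regulation of Dynamical Systems to Solutions of Linear Semidefinite Programs: A Relative-Degree Barrier for Dual Subgradient Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the dual subgradient controller of Dall'Anese, Dhople, and Giannakis when the costs are linear rather than strictly convex. Let all output channels share a stable rational transfer function with unit DC gain, no imaginary-axis zeros, and relative degree at least two. A linear semidefinite program (SDP) is constructed on which the limit superior of the output error is bounded below by a positive constant. With ties broken at extreme points, the bound holds for all initial conditions outside a fixed null set, and for *every* choice of positive stepsizes and non-accumulating sampling instants. In contrast, first-order systems are regulated to the solution set of every convex instance with a unique optimal multiplier, if the sampling intervals vanish in proportion to the stepsizes. For an inverter with two lags whose optimum is the center of its operating disc, an explicit error floor is derived for generic starts from rest and bounded multipliers. It scales as the square root of the ratio of the time constants.

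## I. Introduction

This paper addresses the limits of a feedback controller proposed in [1], which steers networked dynamical systems to the solution of an SDP-type problem. The controller is a dual subgradient method whose multiplier update uses measured outputs. The convergence result of [1], like its extension [2], requires a strongly convex cost for each system. This excludes SDPs in their standard linear form, as well as generators with constant marginal cost. With linear costs the references jump between extreme points, however small the stepsize. Suitable *averages* of such iterates are known to converge [3], [4], and a stable system averages its input. One may therefore hope that fast updates and well-chosen stepsizes make strict convexity unnecessary.

Earlier guarantees for optimization algorithms in closed loop rely on continuity of the update in the measurement, both with time-scale separation [5]–[7] and without it [8]. Subgradient flows are singled out in [5] as lacking robustness. The closest general result is classical. In continuous time, with a constant gain and one scalar reference, the controller is a relay loop around the system and an integrator. The equilibrium of that loop is unstable if the system has relative degree two or more [9], [10]. This does not settle the question, since instability does not exclude convergence, and since the stepsizes and sampling instants in [1] are free to vary. Time-varying gains can stabilize linear systems that no constant gain stabilizes [11], [12].

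It is shown here that this freedom does not help. For each stable linear system of relative degree at least two without imaginary-axis zeros, one linear SDP defeats all stepsize and sampling rules at once, from generic initial conditions (Theorem 1). The rules may be adaptive, and the stepsizes may be unbounded. The main construction takes a ball as the operating region. One trajectory of the nonlinear loop is then a fundamental matrix of a linear time-varying loop, and a small output forces that loop to have high gain. The sign patterns used to prove its instability are adapted from the oscillation theory of two-term equations [13] and cyclic feedback systems [14].

The consequences for inverters are then worked out. For the first-order model simulated in [1], strict convexity can be dropped if the optimal multiplier is unique and the updates become ever faster (Theorem 2). One additional lag destroys this property, and the resulting error is quantified in Theorem 3.

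## II. Problem Formulation

*Notation.* Boldface letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $y^{(j)}$ is the $j$-th time derivative. Further, $(k)_j:=k(k-1)\cdots(k-j+1)$, and $\mathbf a\wedge\mathbf b:=a_1b_2-a_2b_1$ for planar vectors.

Consider $N$ dynamical systems with references $\mathbf u_i(t)$ and outputs $\mathbf y_i(t)$, stacked as $\mathbf u$ and $\mathbf y$. As in [1], the desired operating point solves

$$
\text{(P1)}\qquad\min_{\mathbf V\in\mathcal V,\ \{\mathbf u_i\in\mathcal Y_i\}}\ H(\mathbf V)+\sum_{i=1}^N G_i(\mathbf u_i)\quad\text{s.t.}\quad\mathbf h(\mathbf V)+\mathbf C\mathbf u+\mathbf D\mathbf d=\mathbf 0 .
$$

Here $\mathcal V$ is a set of positive semidefinite matrices, $\mathbf h$ is affine, $\mathbf d$ is constant, $\mathbf C$ is block diagonal with square blocks $\mathbf C_i$, and $G_i(\mathbf u_i)=\frac12\mathbf u_i^{\mathsf T}\mathbf A_i\mathbf u_i+\mathbf b_i^{\mathsf T}\mathbf u_i$. Whereas [1] requires $\mathbf A_i\succ\mathbf 0$, only $\mathbf A_i\succeq\mathbf 0$ is required here. Let $L(\mathbf V,\mathbf u,\boldsymbol\lambda)$ be the Lagrangian and $q(\boldsymbol\lambda)$ the dual function.

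**Assumption 1.** The sets $\mathcal V$ and $\mathcal Y_i$ are convex and compact, $H$ is convex and continuous, and $q$ has a unique maximizer $\boldsymbol\lambda^{\rm opt}$. □

The controller of [1] reads

$$
\begin{aligned}
(\mathbf V[k],\mathbf u[k])&\in\arg\min_{\mathbf V\in\mathcal V,\ \{\mathbf u_i\in\mathcal Y_i\}}L(\mathbf V,\mathbf u,\boldsymbol\lambda[k]),\\
\boldsymbol\lambda[k+1]&=\boldsymbol\lambda[k]+\alpha_{k+1}\big(\mathbf h(\mathbf V[k])+\mathbf C\mathbf y(t_k)+\mathbf D\mathbf d\big),
\end{aligned}\tag{1}
$$

with $\mathbf u(t)=\mathbf u[k+1]$ and $\boldsymbol\lambda(t):=\boldsymbol\lambda[k+1]$ on $(t_k,t_{k+1}]$.

A *schedule* is any choice of stepsizes $\alpha_k>0$ and instants $0=t_0<t_1<\cdots$ with $t_k\to\infty$. A statement about all schedules also covers those generated online from the state and the model. For an interval $I$, write $\alpha(I):=\sum_{t_k\in I}\alpha_{k+1}$.

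The lower bound of Section III uses two further assumptions.

**Assumption 2.** If $\mathbf A_i=\mathbf 0$, the minimizer $\mathbf u_i[k]$ is an extreme point of $\mathcal Y_i$. □

**Assumption 3.** Each entry of the reference drives the corresponding entry of the output through a minimal realization of the same transfer function $P(s)$. This function is stable and rational, of order $n$ and relative degree $r\ge2$. It has no zeros on the imaginary axis, and $P(0)=1$. □

Each such *channel* can be put in the normal form [15]

$$
y^{(r)}=U+\mathbf a^{\mathsf T}\boldsymbol\xi+\mathbf c^{\mathsf T}\boldsymbol\eta,\qquad\dot{\boldsymbol\eta}=\mathbf F\boldsymbol\eta+\mathbf g\,y,\qquad U:=\nu u, \tag{2}
$$

where $\boldsymbol\xi:=(y,\dot y,\dots,y^{(r-1)})$, $\nu\ne0$ is the high-frequency gain, and the eigenvalues of $\mathbf F$ are the zeros of $P$. The state is $\mathbf x=(\boldsymbol\xi,\boldsymbol\eta)\in\mathbb R^n$, and $\mathbf M$ denotes the Hurwitz state matrix of (2). Let $\mathbf e$ be the state with $y^{(r-1)}=1$ and all other entries zero.

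## III. Limits of the Feedback Controller

### A. Test Programs and Their Linear Loop

Consider the following programs, in which $\mathbf u\in\mathbb R^m$:

$$
\begin{aligned}
\text{(T0)}\qquad&\min\ 0&&\text{over }\ \|\mathbf u\|\le1,&&\text{s.t. }-\mathbf u=\mathbf 0,\\
\text{(T1)}\qquad&\min\ u_0&&\text{over }\ \|\mathbf u\|\le1+u_0,\ \ 0\le u_0\le1,&&\text{s.t. }-\mathbf u=\mathbf 0 .
\end{aligned}
$$

In (T1), $u_0$ is an additional reference, with output $y_0$. Both operating regions are described by linear matrix inequalities, and in both programs the unique optimal reference is zero. Any other linear cost in (T0) would only shift the multiplier.

To cast these programs as (P1), take $N=1$, $\mathbf A_1=\mathbf 0$, a scalar $V\in[0,2]$, and $H(V)=V$. In (T1), the last row of $\mathbf C_1$ is zero and the last constraint is $V-1=0$. Assumption 1 then holds. The variable $V$ does not interact with the system and is ignored below, so that $\boldsymbol\lambda\in\mathbb R^m$ denotes the multiplier of $-\mathbf u=\mathbf 0$.

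While $\boldsymbol\lambda(t)\neq\mathbf 0$, controller (1) reduces to

$$
\boldsymbol\lambda[k+1]=\boldsymbol\lambda[k]-\alpha_{k+1}\mathbf y(t_k),\qquad\mathbf u(t)=\kappa(t)\boldsymbol\lambda(t),\qquad\kappa(t):=\frac{1+u_0(t)}{\|\boldsymbol\lambda(t)\|}. \tag{3}
$$

Here $u_0\equiv0$ for (T0). For (T1), $u_0(t)=1$ whenever $\|\boldsymbol\lambda(t)\|>1$.

Fix a closed-loop trajectory and regard $\kappa(t)$ as a given function. Every channel, with its own entry of $\boldsymbol\lambda$ in the role of $\mu$, then solves the same linear system. This system consists of (2) and

$$
U(t)=\nu\kappa(t)\mu(t),\qquad\mu(t')-\mu(t)=-\sum_{t_k\in[t,t')}\alpha_{k+1}\,y(t_k). \tag{4}
$$

Let $m=n+1$, and let $\mathbf Z(t)$ be the square matrix whose columns are the vectors $(\mu,\mathbf x)$ of the $m$ channels. The jumps in (4) have determinant one, so

$$
\det\mathbf Z(t)=e^{t\,\mathrm{Tr}(\mathbf M)}\det\mathbf Z(0). \tag{5}
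$$

Suppose that $\det\mathbf Z(0)\ne0$. By induction over the sampling intervals, the first row $\boldsymbol\lambda^{\mathsf T}$ never vanishes, and (3) holds at all times. Moreover, every solution of (2), (4), whatever its state at any given time, is a fixed linear combination of the columns of $\mathbf Z$. Since the references are bounded and $\mathbf M$ is Hurwitz, it follows that

$$
\text{every solution of (2), (4) has }\ \sup_{t\ge0}\|\mathbf x(t)\|<\infty. \tag{6}
$$

### B. Systems of Relative Degree Two or More in the Loop

Three lemmas precede the main result. Lemma 1 shows that a small output forces high gain in (4). Lemmas 2 and 3 describe the effect of high gain when the forcing has the sign of the output and the opposite sign, respectively.

**Lemma 1.** *Let $m\le n+1$ and $\limsup_{t\to\infty}\|\mathbf y(t)\|<\varepsilon\le1$.*

*i) Each of the $m$ channels satisfies $\limsup_{t\to\infty}\|\mathbf x(t)\|\le C\varepsilon^{1/r}$, where $C$ depends only on (2).*

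*ii) Let $m=n+1$, $\det\mathbf Z(0)\ne0$, $\delta\in(0,1]$, and $K>0$. If $\varepsilon$ is small enough, depending only on (2), $\delta$, and $K$, then for all large $t$*

$$
|\nu|\,\kappa(t)\,\alpha(I)\ge K\qquad\text{for }I=[t-\delta,t)\text{ and for }I=[t,t+\delta). \tag{7}
$$

*Proof.* i) Since $|u|\le2$, the state and $y^{(r)}$ are eventually bounded by a constant depending only on (2). The Landau–Kolmogorov inequality on a half-line, $\|y^{(j)}\|_\infty\le C\|y\|_\infty^{1-j/r}\|y^{(r)}\|_\infty^{j/r}$, then bounds $\boldsymbol\xi$.

The vector $\boldsymbol\eta$ is bounded, and $\mathbf F$ has no imaginary eigenvalues. Integrating the stable part of $\boldsymbol\eta$ forward, and its unstable part backward from $+\infty$, gives $\limsup\|\boldsymbol\eta\|\le C\varepsilon$.

ii) Integrating (2) over $I$ and using i) yields $\|\int_I\mathbf u\,dt\|<\delta/2$ for small $\varepsilon$ and large $t$. Suppose that $\varepsilon\,\alpha(I)\le\|\boldsymbol\lambda(t)\|/2$. Then $\boldsymbol\lambda$ stays within $\|\boldsymbol\lambda(t)\|/2$ of $\boldsymbol\lambda(t)$ on $I$. The component of $\mathbf u$ along $\boldsymbol\lambda(t)$ therefore exceeds $1/2$ throughout $I$, which is a contradiction. Hence $\kappa(t)\alpha(I)\ge1/(2\varepsilon)$, and (7) follows for small $\varepsilon$. □

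Fix a number

$$
\beta>\max\{1,\ \|\mathbf a\|_1+\|\mathbf c\|,\ \|\mathbf F\|+\|\mathbf g\|,\ |\mathrm{Tr}(\mathbf M)|\},
$$

and define, for $B\geq\beta$, the cone

$$
\mathcal K_B:=\big\{\mathbf x\ne\mathbf 0:\ y\ge0,\quad y^{(j)}\ge B\,y^{(j-1)}\ \ (1\le j\le r-1),\quad\|\boldsymbol\eta\|\le y^{(r-2)}\big\}.
$$

Notice that $\mathbf e\in\mathcal K_B$, and that $y^{(r-1)}>0$ on $\mathcal K_B$.

**Lemma 2.** *Let $\delta$ be small enough and $K$ large enough, depending only on $\beta$ and $r$. Let $\mathbf x$ solve (2) on $[0,T]$ with $\mathbf x(0)\in\mathcal K_{5\beta}$. Suppose that, whenever $y\ge0$ on $[0,T']\subseteq[0,T]$,*

$$
U\ge0\ \text{ on }(0,T'),\qquad U(t)\ge K\min_{|t'-t|\le\delta}y(t')\ \text{ for }\delta<t<T'-\delta. \tag{8}
$$

*Then $\mathbf x(t)\in\mathcal K_\beta$ and $y^{(r-1)}(t)\ge e^{-\beta t}y^{(r-1)}(0)$ on $[0,T]$. In particular, $y$ and $y^{(r-2)}$ are positive on $(0,T]$, and $e^{-\beta t}y^{(r-2)}(t)$ is nondecreasing.*

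*Proof.* Write $w:=y^{(r-2)}$, so that $\dot w>\beta w$ initially. Let $T'$ be the first time at which $\dot w=\beta w$, or $T'=T$ if there is none.

The functions $d_j:=y^{(j)}-\beta y^{(j-1)}$ start nonnegative and satisfy $\dot d_j=d_{j+1}$ for $j<r-1$. Since $d_{r-1}\ge0$ on $[0,T']$, all of them are nonnegative there, and so is $y$. Further, $\frac{d}{dt}\|\boldsymbol\eta\|\le\|\mathbf F\|\|\boldsymbol\eta\|+\|\mathbf g\|w$ and $\dot w\ge\beta w$, so $\|\boldsymbol\eta\|\le w$ by comparison. It follows from (2) that

$$
\ddot w\ge U-\beta\dot w\qquad\text{on }[0,T']. \tag{9}
$$

All the claims thus hold on $[0,T']$. It remains to exclude the equality $\dot w(T')=\beta w(T')$.

Suppose that it holds, and set $\theta:=1/(10\beta)$. The ratio $w/\dot w$ starts at or below $2\theta$ and ends at $10\theta$. By (9), its derivative is at most $2$. Hence $T'\ge4\theta$, and $w/\dot w\ge2\theta$ on $[T'-4\theta,T']$. This gives $w\ge e^{-2}w(T')$ on that interval.

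By Taylor's formula, $y\ge c\,w(T')$ on $[T'-3\theta,T']$, where $c:=e^{-2}\theta^{r-2}/(r-2)!$. For $\delta<\theta$, (8) yields $U\ge Kc\,w(T')$ on $[T'-2\theta,T'-\theta]$. Then (9) implies

$$
\dot w(T')\ge e^{-1/5}Kc\,\theta\,w(T').
$$

This exceeds $\beta w(T')$ for large $K$, which is a contradiction. □

**Lemma 3.** *Let $r\ge4$, and let $\delta$ be small enough and $K$ large enough, depending only on (2) and $\beta$. Let $\mathbf x$ solve (2) on $[0,\infty)$ with $\mathbf x(0)\in\mathcal K_\beta$ and $y(0)>0$. Suppose that, up to the first zero of $y$,*

$$
U(t)\le0\ \text{ for }t>0,\qquad U(t)\le-K\min_{[t-\delta,t]}y\ \text{ for }t>\delta. \tag{10}
$$

*Then $y$ has a first zero $T$, at which $-\mathbf x(T)\in\mathcal K_{5\beta}$ and $-y^{(r-2)}(T)\ge\frac32\,y^{(r-2)}(0)$.*

*Proof.* Let $p(t)=\frac{t^{r-1}}{(r-1)!}(1+O(t))$ be the output of the free trajectory $e^{\mathbf Mt}\mathbf e$. Consider the linear forms

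$$
\mathcal L\mathbf x:=y^{(j)}-B\,y^{(j-1)}-\mathbf z^{\mathsf T}\boldsymbol\eta,\qquad1\le j\le r-1,\quad B\in\{0,5\beta\},\quad\|\mathbf z\|\le1,
$$

and set $\varphi(t):=\mathcal L(e^{\mathbf Mt}\mathbf e)/p(t)$. The function $t^j\varphi(t)$ is analytic at zero, where it equals $(r-1)_j>0$, and it is affine in $(B,\mathbf z)$. There is thus $t_*>0$ such that $p>0$ and every such $\varphi$ is strictly decreasing on $(0,t_*]$.

Next, expand $\varphi(t)y(t)-\mathcal L\mathbf x(t)$ by superposition. The initial state contributes as follows.

- The entry $y^{(r-1)}(0)$ contributes zero, by the definition of $\varphi$.
- For $k\le r-2$, a unit value of $y^{(k)}(0)$ produces the analytic response $y=t^k/k!+O(t^r)$, $\boldsymbol\eta=O(t^{k+1})$. It contributes $\frac{t^{k-j}}{k!}[(r-1)_j-(k)_j+O(t)]$, which is positive for small $t$.
- The vector $\boldsymbol\eta(0)$ produces $y=O(t^r)$. Its contribution is at most $[\|\mathbf z\|(1+O(t))+O(t^{r-j})]\,\|\boldsymbol\eta(0)\|$ in magnitude.

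Put $w_0:=y^{(r-2)}(0)>0$, and recall that $\boldsymbol\xi(0)\ge\mathbf 0$ and $\|\boldsymbol\eta(0)\|\le w_0$. After shrinking $t_*$, the following holds for $t\le t_*$ and up to the first zero of $y$:

$$
\begin{aligned}
\varphi(t)y(t)-\mathcal L\mathbf x(t)\ \ge\ &w_0\big[t^{r-2-j}(c_j-O(t))-\|\mathbf z\|(1+O(t))\big]\\
&+\int_0^t[\varphi(t-\sigma)-\varphi(t)]\,p(t-\sigma)\,|U(\sigma)|\,d\sigma .
\end{aligned}\tag{11}
$$

Here $c_j:=[(r-1)_j-(r-2)_j]/(r-2)!>0$, and in particular $c_{r-2}=r-2\ge2$. The integrand is nonnegative. Shrink $t_*$ again so that the first term on the right is positive when $\mathbf z=\mathbf 0$, and is at least $(\frac32-\|\mathbf z\|)w_0$ when $j=r-2$.

Suppose that $y>0$ on $[0,t_*]$, and let $\theta:=t_*/4$ and $\delta<\theta/2$. For $\mathcal L\mathbf x=\dot y$, the left side of (11) equals $-p\,\frac{d}{dt}(y/p)$, so $y/p$ is decreasing. Hence $y\ge c\,y(2\theta)$ on $[\theta/2,2\theta]$, and (10) gives $|U|\ge cKy(2\theta)$ on $[\theta,2\theta]$. By (11),

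$$
\tfrac{d}{dt}(y/p)\le-c'Ky(2\theta)\qquad\text{on }[3\theta,4\theta],
$$

where $c,c'>0$ depend only on $p$ and $t_*$. For large $K$ this forces $y(4\theta)<0$, which is a contradiction.

Thus $y$ has a first zero $T\le t_*$, where the left side of (11) equals $\mathcal L(-\mathbf x(T))$. The choice $B=5\beta$, $\mathbf z=\mathbf 0$ gives the derivative inequalities of $\mathcal K_{5\beta}$. The choice $j=r-2$, $B=0$ gives $\|\boldsymbol\eta(T)\|\le-y^{(r-2)}(T)$ as $\mathbf z$ ranges over unit vectors, and it gives the factor $\frac32$ for $\mathbf z=\mathbf 0$. □

**Theorem 1.** *Let Assumptions 2 and 3 hold. Choose the program and the initial conditions according to the following table.*

| Case | System | Program | Initial conditions |
|---|---|---|---|
| a | $\nu<0$ | (T0), $m=n+1$ | $\det\mathbf Z(0)\ne0$ |
| b | $\nu>0$, $r\ge4$ | (T0), $m=n+1$ | $\det\mathbf Z(0)\ne0$ |
| c | $\nu>0$, $r=2$ | (T1), $m=n+1$ | $\det\mathbf Z(0)\ne0$ |
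| d | $\nu>0$, $r=3$ | (T0), $m=1$ | arbitrary |

*There is $\varepsilon_P>0$, depending only on $P$, such that for every schedule the distance of the output from the optimal reference has limit superior at least $\varepsilon_P$ as $t\to\infty$.*

*Proof.* Fix $\delta$ and $K$ as required by Lemma 2 and, if $r\geq4$, by Lemma 3. Suppose that the limit superior is below a sufficiently small $\varepsilon_P\le1$. In cases a–c, Lemma 1 then provides a time $\bar t$ from which (7) holds.

*Case a.* Take the solution of (2), (4) with $\mu(\bar t)=0$ and $\mathbf x(\bar t)=\mathbf e$. As long as $y\ge0$, one has $\mu\le0$, and

$$
-\mu(t)\ge\alpha([t-\delta,t))\min_{[t-\delta,t]}y\qquad\text{for }t>\bar t+\delta .
$$

Since $\nu<0$, (7) implies (8). By Lemma 2, $y^{(r-2)}$ grows exponentially, contradicting (6).

*Case b.* Take the same solution. Call a time $S\ge\bar t$ a *crossing* if, possibly after changing the sign of the whole solution, $y(S)=0$, $\mathbf x(S)\in\mathcal K_{5\beta}$, and $\mu(S)\ge0$. The time $\bar t$ is a crossing.

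Given a crossing $S$, let $T>S$ be the first sampling instant whose update makes $\mu$ negative. Then $\mu\ge0$ on $[S,T]$, and for $S\le t\le T-\delta$,

$$
\mu(t)\ge\mu(t)-\mu(t+\delta)\ge\alpha([t,t+\delta))\min_{[t,t+\delta]}y .
$$

Hence (8) holds, and Lemma 2 applies on $[S,T]$. If no such $T$ exists, then $y^{(r-2)}$ is unbounded, contradicting (6). Otherwise $\mathbf x(T)\in\mathcal K_\beta$, $y(T)>0$, and $y^{(r-2)}(T)\ge y^{(r-2)}(S)$.

After $T$, the variable $\mu$ is negative and nonincreasing while $y>0$, so (4) and (7) imply (10). By Lemma 3, the next zero of $y$ is again a crossing. There, $|y^{(r-2)}|$ is positive and at least $\frac32$ times its value at $S$. Repeating this step contradicts (6).

*Case c.* For $T>\bar t+1$, take the solution of (2), (4) with $\mu(T)=0$ and $\mathbf x(T)=-\mathbf e$, and follow it backward to $\bar t$. Since $r=2$, time reversal preserves the form (2) and the forcing $U$. It only changes signs of coefficients, which does not affect Lemma 2. The reversed solution starts at $\mathbf e$.

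The identity $\mu(t)=\sum_{t_k\in[t,T)}\alpha_{k+1}y(t_k)$ and (7) imply (8) in reversed time. Lemma 2 gives $y(T-1)\ge e^{-\beta}$, and then $y(\bar t)\ge e^{\beta(T-\bar t-2)}$.

Write this solution as $\mathbf Z(t)\boldsymbol\zeta_T$. Evaluation at $\bar t$ shows that $\|\boldsymbol\zeta_T\|\ge c\,e^{\beta T}$, with $c>0$ independent of $T$. On the other hand, $\mathbf Z(T)\boldsymbol\zeta_T$ is a unit vector. If $\|\boldsymbol\lambda(T)\|\le1$, then $\mathbf Z(T)$ is bounded independently of $T$, and (5) yields

$$
\|\boldsymbol\zeta_T\|\le\|\mathbf Z(T)^{-1}\|\le\frac{\|\mathbf Z(T)\|^n}{|\det\mathbf Z(T)|}\le Ce^{|\mathrm{Tr}(\mathbf M)|T}.
$$

Since $\beta>|\mathrm{Tr}(\mathbf M)|$, it follows that $\|\boldsymbol\lambda(T)\|>1$ for all large $T$. Then $u_0=1$ eventually, and $y_0\to1$. This contradicts the assumed bound on the error.

*Case d.* By Assumption 2, $u=\pm1$. By Lemma 1-i), for small $\varepsilon_P$ one has $0.95\,\nu\le u\,y^{(3)}\le1.05\,\nu$ at all large times. As $\ddot y$ is bounded, $u$ switches at infinitely many sampling instants $s_j\to\infty$, and the gaps $\ell_j:=s_{j+1}-s_j$ are bounded.

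Since $u\lambda\geq0$ and $\alpha_k>0$, a switch from $+1$ to $-1$ requires $y\ge0$, and the opposite switch requires $y\le0$. Take $j$ large and assume, by symmetry, that $u=-1$ on $(s_j,s_{j+1}]$. Then $y(s_j)\ge0\ge y(s_{j\pm1})$, so the second divided difference of $y$ at these three points is nonpositive.

Twice that difference is the mean of $\ddot y$ under the triangular density on $[s_{j-1},s_{j+1}]$ with peak at $s_j$. The mean distance from $s_j$ under this density is

$$
\frac{\ell_{j-1}^2+\ell_j^2}{3(\ell_{j-1}+\ell_j)}\le\tfrac13\max\{\ell_{j-1},\ell_j\}.
$$

Therefore $\ddot y(s_j)\le0.35\,\nu\max\{\ell_{j-1},\ell_j\}$. Likewise, $\ddot y(s_{j+1})\ge-0.35\,\nu\max\{\ell_j,\ell_{j+1}\}$. Since $\ddot y(s_j)-\ddot y(s_{j+1})\ge0.95\,\nu\,\ell_j$, one obtains

$$
\ell_j\le\tfrac34\max\{\ell_{j-1},\ell_j,\ell_{j+1}\}.
$$

Consequently, $\sup_{i\ge j}\ell_i$ decays geometrically and $\sum_j\ell_j<\infty$. This contradicts $s_j\to\infty$. □

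*Remark.* Assumption 2 is used only in case d. The test programs contain a single system, so assigning different stepsizes to different systems does not evade the bound. □

## IV. Consequences for Inverters

### A. First-Order Inverters

The numerical study in [1] models each inverter as

$$
\tau_i\dot{\mathbf y}_i=\mathbf u_i-\mathbf y_i,\qquad\mathbf y_i(0)\in\mathcal Y_i. \tag{12}
$$

The next result shows that Theorem 1 cannot be extended to all systems of relative degree one. Its proof adapts the gap function used for best-response dynamics [16], [17], together with a difference-quotient estimate for monotone flows [18].

**Theorem 2.** *Let Assumption 1 hold, and let the systems obey (12) with arbitrary $\tau_i>0$. Take any schedule with $t_{k+1}-t_k\to0$ and $\alpha_{k+1}=\gamma(t_{k+1}-t_k)$, where $\gamma>0$ is arbitrary. Then $\boldsymbol\lambda[k]\to\boldsymbol\lambda^{\rm opt}$, and the distance of $\mathbf y(t)$ from the set of optimal references of (P1) tends to zero.*

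*Proof.* The outputs remain in $\mathcal Y_i$, so the residual $\mathbf r_k$ that multiplies $\alpha_{k+1}$ in (1) is bounded. Define

$$
q_0(\boldsymbol\lambda):=\min_{\mathbf V\in\mathcal V}\big[H(\mathbf V)+\boldsymbol\lambda^{\mathsf T}\mathbf h(\mathbf V)\big],\qquad q_i(\boldsymbol\lambda_i):=\min_{\mathbf u_i\in\mathcal Y_i}\big[G_i(\mathbf u_i)+\boldsymbol\lambda_i^{\mathsf T}\mathbf C_i\mathbf u_i\big],
$$

and the gaps $\epsilon_i:=G_i(\mathbf y_i)+\boldsymbol\lambda_i^{\mathsf T}\mathbf C_i\mathbf y_i-q_i(\boldsymbol\lambda_i)\ge0$.

*Boundedness.* Between samples, convexity of $G_i$ gives $\tau_i\dot\epsilon_i\le-\epsilon_i$. At $t_k$, the gap jumps by $O(t_{k+1}-t_k)$. The gaps are therefore bounded. Comparing $L(\mathbf V[k],\mathbf y(t_k),\cdot)$ at $\boldsymbol\lambda[k]$ and at $\boldsymbol\lambda^{\rm opt}$ gives

$$
(\boldsymbol\lambda[k]-\boldsymbol\lambda^{\rm opt})^{\mathsf T}\mathbf r_k\le q(\boldsymbol\lambda[k])-q(\boldsymbol\lambda^{\rm opt})+\sum_i\epsilon_i(t_k). \tag{13}
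$$

A finite concave function with a unique maximizer tends to $-\infty$ at infinity. By (13), each update therefore reduces $\|\boldsymbol\lambda-\boldsymbol\lambda^{\rm opt}\|$ outside a fixed ball. Since the increments are bounded, so are the multipliers.

*Limit trajectories.* Let $T_j\to\infty$. Along a subsequence, the shifted signals $(\boldsymbol\lambda,\mathbf y)(T_j+\cdot)$ converge locally uniformly to bounded Lipschitz functions on $\mathbb R$, and the shifted piecewise-constant signals $\mathbf V,\mathbf u$ converge weakly on bounded intervals. Denote the limits by the same letters. They satisfy (12) and

$$
\dot{\boldsymbol\lambda}=\gamma\big(\mathbf h(\mathbf V)+\mathbf C\mathbf y+\mathbf D\mathbf d\big).
$$

By weak lower semicontinuity of convex integrals, $(\mathbf V(t),\mathbf u(t))$ minimizes the Lagrangian at $\boldsymbol\lambda(t)$ for almost every $t$. It follows that $\frac{d}{dt}q_0=\dot{\boldsymbol\lambda}^{\mathsf T}\mathbf h(\mathbf V)$ and $\frac{d}{dt}q_i=\dot{\boldsymbol\lambda}_i^{\mathsf T}\mathbf C_i\mathbf u_i$ almost everywhere. Hence

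$$
\dot\epsilon_i\le-\epsilon_i/\tau_i-\tau_i\dot{\boldsymbol\lambda}_i^{\mathsf T}\mathbf C_i\dot{\mathbf y}_i. \tag{14}
$$

Let $\Delta$ denote the increment of a signal between $t$ and $t+\sigma$. Optimality of $\mathbf V$ gives $\Delta\boldsymbol\lambda^{\mathsf T}\Delta\mathbf h(\mathbf V)\le0$, so that

$$
\tfrac{d}{dt}\|\Delta\boldsymbol\lambda\|^2\le2\gamma\,\Delta\boldsymbol\lambda^{\mathsf T}\mathbf C\Delta\mathbf y .
$$

Divide by $\sigma^2$, let $\sigma\to0$, and combine with (14). In the sense of distributions,

$$
\dot{\mathcal E}\le-\sum_i\frac{\epsilon_i}{\tau_i^2},\qquad\text{where}\quad\mathcal E:=\frac{\|\dot{\boldsymbol\lambda}\|^2}{2\gamma}+\sum_i\frac{\epsilon_i}{\tau_i}. \tag{15}
$$

*Optimality.* Since $\mathcal E$ is bounded, each $\epsilon_i$ is integrable over $\mathbb R$. The continuous-time version of (13) shows that $q(\boldsymbol\lambda^{\rm opt})-q(\boldsymbol\lambda)$ is integrable too. These functions are Lipschitz, so $\epsilon_i\to0$ and $\boldsymbol\lambda\to\boldsymbol\lambda^{\rm opt}$ as $t\to-\infty$. In the same limit,

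$$
\frac1\gamma\int_t^{t+1}\|\dot{\boldsymbol\lambda}\|^2=\Big[q_0(\boldsymbol\lambda)+(\boldsymbol\lambda-\boldsymbol\lambda^{\rm opt})^{\mathsf T}(\mathbf C\mathbf y+\mathbf D\mathbf d)\Big]_t^{t+1}-\int_t^{t+1}(\boldsymbol\lambda-\boldsymbol\lambda^{\rm opt})^{\mathsf T}\mathbf C\dot{\mathbf y}\ \longrightarrow\ 0 .
$$

As $\mathcal E$ is nonnegative and, by (15), nonincreasing, it vanishes almost everywhere. Thus $\boldsymbol\lambda\equiv\boldsymbol\lambda^{\rm opt}$. For almost every $t$, the pair $(\mathbf V(t),\mathbf y(t))$ is feasible and minimizes the Lagrangian, so it is optimal. By continuity, the limit $\mathbf y(0)$ is an optimal reference. Since the sequence $T_j$ was arbitrary, the claim follows. □

The choice $t_{k+1}-t_k=1/(k+1)$ yields stepsizes that meet the conditions of [1]. Vanishing sampling intervals are also necessary in general. On (T0), under Assumption 2, a unit reference is held over each interval, so the output of (12) can tend to zero only if $t_{k+1}-t_k\to0$.

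### B. Effect of a Second Lag

Let $\mathbf y\in\mathbb R^2$ collect the active and reactive powers of one inverter, normalized by its rating. Take its operating region to be the unit disc, and consider (T0) with $m=2$. A second lag, such as that of a reference filter, gives the model

$$
\tau_2\dot{\mathbf x}=\mathbf u-\mathbf x,\qquad\tau_1\dot{\mathbf y}=\mathbf x-\mathbf y,\qquad0<\tau_2\le\tau_1. \tag{16}
$$

Define the signed areas $W_1:=\boldsymbol\lambda\wedge\mathbf y$, $W_2:=\boldsymbol\lambda\wedge\mathbf x$, and $W_3:=\mathbf x\wedge\mathbf y$. They obey the second compound equation [19] of the linear loop.

Call an initial condition *oriented* if $\|\mathbf x(0)\|\le1$ and, up to a reflection of the plane, $W_1,W_2>0$ and $W_3\ge0$. Every state of rest $\mathbf x(0)=\mathbf y(0)$ in the disc is oriented, provided that $\mathbf y(0)$ and $\boldsymbol\lambda[0]$ are linearly independent.

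**Theorem 3.** *Consider (T0) with the system (16) and an oriented initial condition. For every schedule, either $\|\boldsymbol\lambda[k]\|\to\infty$ or*

$$
E:=\limsup_{t\to\infty}\|\mathbf y(t)\|\ \ge\ \frac13\,\frac{\sqrt{\tau_1\tau_2}}{\tau_1+\tau_2}. \tag{17}
$$

*The factor $1/3$ cannot be replaced by any number greater than $1$.*

*Proof.* Put $a:=\tau_2/\tau_1\le1$. While $W_1>0$, one has $\mathbf u=\boldsymbol\lambda/\|\boldsymbol\lambda\|$. Between samples,

$$
\tau_1\dot W_1=W_2-W_1,\qquad\tau_2\dot W_2=-W_2,\qquad\tau_2\dot W_3=\frac{W_1}{\|\boldsymbol\lambda\|}-(1+a)W_3 .
$$

An update leaves $W_1$ and $W_3$ unchanged and adds $\alpha_{k+1}W_3$ to $W_2$. All three areas are therefore positive for $t>0$, whatever the schedule.

Let $\vartheta:=W_2/W_1$ and $\rho:=W_3\|\boldsymbol\lambda\|/W_1$. The planar identity $W_1\mathbf x=W_3\boldsymbol\lambda+W_2\mathbf y$ and the equations above give

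$$
\mathbf x=\rho\,\mathbf u+\vartheta\,\mathbf y,\qquad\tau_1\tfrac{d}{dt}\ln W_1=\vartheta-1,\qquad\tau_2\tfrac{d}{dt}\ln W_3=\tfrac1\rho-1-a. \tag{18}
$$

Suppose that $\boldsymbol\lambda(T_j)$ is bounded for some $T_j\to\infty$. Write $\langle f\rangle:=\lim_jT_j^{-1}\int_1^{T_j}f\,dt$, passing to a subsequence along which the finitely many averages below exist. Since $W_1(T_j)$ and $W_3(T_j)$ are bounded above, (18) and Jensen's inequality yield

$$
\langle\vartheta\rangle\le1,\qquad\langle\rho\rangle\ge\frac1{1+a}.
$$

Averaging the derivatives of $\|\mathbf x\|^2$, $\|\mathbf y\|^2$, and $\mathbf x^{\mathsf T}\mathbf y$ gives

$$
\langle\|\mathbf x\|^2\rangle=\langle\mathbf u^{\mathsf T}\mathbf x\rangle,\qquad a\,\langle\|\mathbf x\|^2-\|\mathbf y\|^2\rangle=\langle(\mathbf x-\mathbf u)^{\mathsf T}\mathbf y\rangle. \tag{19}
$$

By (18), $\mathbf u^{\mathsf T}\mathbf x\ge\rho-\vartheta\|\mathbf y\|$, and hence $\langle\|\mathbf x\|^2\rangle\ge\frac1{1+a}-E$. Since $\|\mathbf x\|\le1$, one also has $\rho-1\le\vartheta\|\mathbf y\|$. Therefore

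$$
\langle|\rho-1|\rangle=\langle2\max\{\rho-1,0\}+1-\rho\rangle\le2E+\frac a{1+a}.
$$

Inserting $(\mathbf x-\mathbf u)^{\mathsf T}\mathbf y\le|\rho-1|\,\|\mathbf y\|+\vartheta\|\mathbf y\|^2$ into (19) leads to

$$
a\Big(\frac1{1+a}-E-E^2\Big)\le3E^2+\frac{aE}{1+a}.
$$

With $E=\chi\sqrt a/(1+a)$, this becomes

$$
1\le\chi\,\frac{\sqrt a\,(2+a)}{1+a}+\chi^2\,\frac{3+a}{1+a}\le\tfrac32\chi+3\chi^2 .
$$

Hence $\chi>1/3$, which proves (17).

For the last claim, identify the plane with $\mathbb C$, let $P(s)=1/[(1+\tau_1s)(1+\tau_2s)]$, and take $t_k=kh$ and a constant stepsize $\alpha$. The steady-state response to $u[k]=e^{\mathrm j\omega t_k}$ satisfies $y(t_k)=P_h(\omega)u[k]$. The function $P_h$ is continuous, and it tends to $P(\mathrm j\omega)$ locally uniformly as $h\to0$.

The multipliers $\lambda[k]=R\,u[k]$ solve (3) if $R(e^{\mathrm j\omega h}-1)=-\alpha P_h(\omega)$. This holds for some $R>0$ when $\arg P_h(\omega)=\omega h/2-\pi/2$. The phase of $P(\mathrm j\omega)$ crosses $-\pi/2$ at $\omega_0=(\tau_1\tau_2)^{-1/2}$, so solutions $\omega_h\to\omega_0$ exist for small $h$.

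On these trajectories, the phases of $\lambda$, $x$, and $y$ decrease in that order and span less than $\pi$, so the initial condition is oriented. The multipliers are bounded, and $E\to|P(\mathrm j\omega_0)|=\sqrt{\tau_1\tau_2}/(\tau_1+\tau_2)$ as $h\to0$. □

For instance, a second lag one hundred times faster than the first leaves a recurring error above 3% of the inverter rating, unless the multipliers diverge.

## V. Concluding Remarks and Future Work

For stable linear systems of relative degree at least two without imaginary-axis zeros, no choice of stepsizes and sampling instants can replace strict convexity in controller (1). For first-order systems it can be dropped, given a unique optimal multiplier and vanishing sampling intervals. Among stable channel models without zeros, the first-order lag is thus the only one for which (1) extends to all linear SDPs satisfying Assumption 1.

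The lower bounds are worst-case statements about (1), and they rely on the symmetry of the test programs. They do not apply to controllers that add proximal terms to the reference update. Systems of relative degree one with zeros remain to be classified.

## References

[1] E. Dall'Anese, S. V. Dhople, and G. B. Giannakis, "Regulation of dynamical systems to optimal solutions of semidefinite programs: Algorithms and applications to AC optimal power flow," arXiv:1409.7751.

[2] E. Dall'Anese, S. V. Dhople, and G. B. Giannakis, "Photovoltaic inverter controllers seeking AC optimal power flow solutions," arXiv:1501.00188.

[3] T. Larsson, M. Patriksson, and A.-B. Strömberg, "Ergodic, primal convergence in dual subgradient schemes for convex programming," *Math. Program.*, vol. 86, 1999.

[4] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. Optim.*, vol. 19, 2009.

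[5] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," arXiv:1905.06291.

[6] G. Belgioioso et al., "Online feedback equilibrium seeking," arXiv:2210.12088.

[7] G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli, "Timescale separation through the lens of operator theory," arXiv:2608.02443.

[8] M. Bianchi and F. Dörfler, "A stability condition for online feedback optimization without timescale separation," arXiv:2412.10964.

[9] D. V. Anosov, "On stability of equilibrium points of relay systems," *Autom. Remote Control*, vol. 20, 1959.

[10] K. H. Johansson, A. Rantzer, and K. J. Åström, "Fast switches in relay feedback systems," *Automatica*, vol. 35, 1999.

[11] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[12] L. Moreau and D. Aeyels, "Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree," *Syst. Control Lett.*, vol. 51, 2004.

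[13] U. Elias, *Oscillation Theory of Two-Term Differential Equations*. Kluwer, 1997.

[14] J. Mallet-Paret and H. L. Smith, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems," *J. Dynam. Differential Equations*, vol. 2, 1990.

[15] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

[16] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Econ. Theory*, vol. 144, 2009.

[17] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, 2013.

[18] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[19] J. S. Muldowney, "Compound matrices and ordinary differential equations," *Rocky Mountain J. Math.*, vol. 20, 1990.
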